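# Poisson-Minibatching at Linear Cost for Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for exact minibatch MCMC require a number of factors that is quadratic in the energy of the model. We show that the cost is linear, up to logarithms, when the prior is log-concave and each factor is a convex function of one linear form. No smoothness or strong convexity is needed. After a one-time preprocessing step, Poisson-minibatching produces an effective sample from $\tilde O(\Psi)$ factors, where $\Psi$ is the total energy. For Gaussian or flat priors, a variant with momentum needs only $\tilde O(\Psi)$ single-factor evaluations. For many regression posteriors in $d$ dimensions, including ones far from Gaussian, the cost is $\tilde O(d)$ data points, with only logarithmic dependence on the size of the data set. We also prove a matching $\tilde\Omega(\Psi)$ lower bound that holds for stateful samplers with arbitrary short control variates. The upper bounds rest on a new Brascamp–Lieb inequality in which secant slopes replace second derivatives.

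## 1 Introduction

A minibatch MCMC method looks at a small random subset of a model's factors in each iteration. Zhang and De Sa [1] showed that choosing this subset with auxiliary Poisson variables preserves the target exactly. Their convergence guarantee requires a minibatch whose size is the square of the energy of the factors involved.

The same square appears throughout later work. Zhang, Cooper and De Sa [2] proved that it is necessary for stateless minibatch Metropolis–Hastings, and concluded that faster methods need more assumptions or must keep state. High-accuracy samplers with stochastic queries [3, 4] also pay it for non-smooth factors, even when the target is log-concave.

For posteriors with many data points, control variates can reduce the energy [5–8]. The scaling results for these methods concern smooth likelihoods and nearly Gaussian posteriors. Bardenet, Doucet and Holmes [9] posed the challenge of making subsampling work when the Gaussian approximation is poor. Johndrow, Pillai and Smith [10] proved negative results for a class of subsampling chains. Approximate subsampling for non-smooth losses is studied in [11].

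In this paper we remove the square for convex factors that each depend on one linear form. This class contains log-concave generalized linear models, quantile regression, hinge-loss models, and Markov random fields with convex potentials of pairwise differences. Our bounds are on the cost of an effective sample, so they do not involve the unknown spectral gap of a full-batch chain. Table 1 summarizes them. Our contributions are the following.

- We prove that Poisson-minibatching converges at a constant rate with minibatches of size $\tilde O(\Psi)$ (Theorem 1). This follows from a new functional inequality (Theorem 2).
- We give a sampler whose total number of factor evaluations per effective sample is $\tilde O(\Psi)$, at $O(d)$ arithmetic operations each (Theorem 3).
- We show that polynomial growth of the log-likelihood, in place of a Gaussian approximation, gives a cost of $\tilde O(d)$ data points (Theorem 4).
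- We prove that the linear cost is optimal in the worst case, already for logistic regression (Theorem 5).

| Method | Cost per effective sample |
|---|---|
| Poisson-Gibbs on one block, as analyzed in [1] | $O(\Psi^2)$ factors read |
| Stochastic proximal sampler [4] | $\tilde O(\Psi^2)$ evaluations |
| Block Poisson-Gibbs (Theorem 1) | $\tilde O(\Psi)$ factors read |
| Poisson-Bounce (Theorem 3) | $\tilde O(\Psi)$ evaluations |
| Any sampler with short control variates (Theorem 5) | $\tilde\Omega(\Psi)$ factors read |

*Table 1: Cost after preprocessing, for non-smooth convex factors with total energy $\Psi\ge1$.*

### 1.1 Preliminaries and Definitions

We consider probability densities on $\mathbb R^d$ of the form
$$\pi(x)\propto e^{-V(x)-G(x)},\qquad G(x)=\sum_{i=1}^N\phi_i(t_i),\qquad t_i=\langle a_i,x\rangle. \tag{1}$$
The *factors* $\phi_i:\mathbb R\to\mathbb R$ are convex, and $a_i\neq0$. The function $V$ is convex and may take the value $+\infty$. It collects the terms that are not subsampled, such as the prior. Our sign convention is opposite to that of [1]. We write $\Sigma$ for the covariance of $\pi$ and $\sigma_i^2$ for the variance of $t_i$. For a matrix $H$, we write $|w|_H^2=w^\top Hw$.

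The factors are *centered* if there are points $m_i$ with
$$\phi_i\ge0,\qquad \phi_i(m_i)=0,\qquad 0.3\le\pi(t_i\le m_i)\le0.7 .$$
Centering can always be arranged. Call $\bar x$ a *center* if $|\bar x-\mathbf Ex|_{\Sigma^{-1}}\le1/20$. Set $m_i=\langle a_i,\bar x\rangle$, subtract from each factor a tangent at $m_i$, and add the sum of these tangents to $V$. Each side of $m_i$ then has probability at least $1/e-1/20>0.31$ (fact F1 in Appendix A). This is the usual first-order control variate, and it takes one pass over the factors.

We measure convergence as follows.

**Definition.** A Markov kernel $T$ with stationary distribution $\pi$ is *$\varepsilon$-contracting* if every bounded $f$ satisfies
$$\operatorname{Var}_\pi(Tf)\le\tfrac14\operatorname{Var}_\pi f+\varepsilon\|f\|_\infty^2 .$$

For a reversible kernel and $\varepsilon=0$, this is an absolute spectral gap of at least $1/2$. All our costs are polylogarithmic in $1/\varepsilon$. Iterating the definition gives $\operatorname{Var}(T^kf)\le4^{-k}\operatorname{Var}f+\frac43\varepsilon\|f\|_\infty^2$. By Cauchy–Schwarz, for any initial law $\mu$,
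$$\|\mu T^k-\pi\|_{\rm TV}\le\sqrt{\chi^2(\mu\|\pi)}\,(2^{-k}+2\sqrt\varepsilon).$$
Likewise, if $0\le f\le1$, the average of $f$ over $k$ stationary steps has mean squared error at most
$$3\operatorname{Var}_\pi(f)/k+\sqrt\varepsilon. \tag{2}$$
We therefore call one step of such a kernel an *effective sample*.

Throughout, $0<\varepsilon\le1/2$, and $C,c>0$ denote universal constants. We put
$$K_\varepsilon=C\log(2d)\log^2(N/\varepsilon)$$
with $C$ large. The notation $\tilde O$ hides powers of the logarithms of $N$, $d$, $2+\Psi$ and $1/\varepsilon$.

## 2 Poisson-Minibatching with a Linear Batch Size

As in [1], this section assumes bounded factors and exact sampling from the conditional distribution. Specifically, we are given numbers $M_i>0$ such that
$$\phi_i(t_i)\le M_i\quad\text{and}\quad\sigma_i|\phi_i'(t_i)|\le M_i\qquad\text{on the support of }\pi. \tag{3}$$
By convexity, the second bound follows if the first also holds up to distance $\sigma_i$ beyond the range of $t_i$. The *total energy* is $\Psi=\sum_iM_i$. Section 4 treats unbounded factors.

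Given a batch size parameter $\lambda>0$, define the rates
$$r_i(x)=\lambda M_i/\Psi+M_i-\phi_i(t_i).$$
Algorithm 1 is the augmentation of [1], with all variables updated as one block.

> **Algorithm 1: Block Poisson-Gibbs (one iteration from $x$)**
> 1. Draw independent counts $s_i\sim\operatorname{Poisson}(r_i(x))$.
> 2. Draw the next state $x'$ from the density proportional to $e^{-V(x')}\prod_{i:s_i>0}r_i(x')^{s_i}$.

For step 1, draw $\operatorname{Poisson}(\lambda+\Psi)$ indices with probabilities $M_i/\Psi$ and thin them, as in [1]. Step 2 involves only the selected factors. Each $r_i$ is concave, so step 2 is a log-concave sampling problem, to which polynomial-time methods apply [12].

**Theorem 1.** *Suppose the factors are centered and satisfy (3). The kernel $T$ of Algorithm 1 is reversible with stationary distribution $\pi$, and it reads at most $\lambda+\Psi$ factors on average. For every bounded $f$,*
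$$\operatorname{Var}_\pi(Tf)\le\frac{K_\varepsilon\Psi}{\lambda}\operatorname{Var}_\pi f+\varepsilon\|f\|_\infty^2 .$$
*In particular, $T$ is $\varepsilon$-contracting when $\lambda\ge4K_\varepsilon\Psi$.*

The chain is fast when the minibatch reveals little about the current state. The Fisher information of $s$ about $x$ is at most $(\Psi/\lambda)\Gamma(x)$, where
$$\Gamma(x)=\sum_i\frac{|\phi_i'(t_i)|}{\sigma_i}\,a_ia_i^\top .$$
If $\Gamma$ were the Hessian of $G$, the Brascamp–Lieb inequality [13] would finish the proof. For piecewise linear factors, however, the Hessian vanishes almost everywhere. Our main technical result is that $\Gamma$ can stand in for it.

**Theorem 2 (secant Brascamp–Lieb inequality).** *Suppose the factors in (1) are centered. Every bounded Lipschitz $f$ satisfies*
$$\operatorname{Var}_\pi f\le K_\varepsilon\,\mathbf E_\pi\big[\nabla f^\top(\Sigma^{-1}+\Gamma)^{-1}\nabla f\big]+\varepsilon\|f\|_\infty^2 .$$

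The proof uses the localization method of Eldan [14], in the general form of Chen and Eldan [15], and Klartag's bound on the Poincaré constant [16]. We reveal Poisson observations of $x$ gradually, and after each round we recenter every factor under the current posterior. Recentered factors are nearly uncorrelated, so the observations destroy little variance. At the end, the posterior has acquired enough true curvature for the classical inequality to apply. The recentering is used only in the analysis.

The closest inequality we know is due to Barthe and Klartag [17]. It bounds the Poincaré constant of even log-concave perturbations of product Laplace measures. Theorem 2 needs neither symmetry nor product structure.

A larger batch provides the initial state. The next statement adapts the Jensen argument of [1].

**Statement 1.** *Suppose the factors are centered at a center $\bar x$ and satisfy (3). Then $\|T^k(x,\cdot)-\pi\|_{\rm TV}\le(11d\Psi/\lambda)^k$ for every $x$ in the support of $\pi$.*

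## 3 Poisson-Minibatching in Linear Time

Algorithm 1 reads few factors, but its second step may evaluate each of them many times. We now remove this overhead when $V$ is a convex quadratic, as it is for a Gaussian or flat prior.

Choose coordinates in which $\Sigma\preceq I$, and rescale the arguments of the factors so that $|a_i|=1$. In this section we assume only that $|\phi_i'|\le M_i$ on $\mathbb R$, and we again put $\Psi=\sum_iM_i$. If also $\Sigma\succeq I/4$, this is the slope bound in (3) up to a factor of two.

> **Algorithm 2: Poisson-Bounce (one iteration from $x$)**
> 1. Draw $v\sim\mathcal N(0,I)$ and $\tau\sim\operatorname{Exp}(1)$. Write $v_i=\langle a_i,v\rangle$.
> 2. For time $\tau$, follow $\dot x=v$, $\dot v=-\nabla V(x)$, with two kinds of jump for each $i$:
>    - at rate $(\phi_i'(t_i)v_i)_+$, reverse the component of $v$ along $a_i$;
>    - at rate $|\phi_i'(t_i)|$, redraw that component from $\mathcal N(0,1)$.
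> 3. Output the final position.

Without the redraws, this is the local bouncy particle sampler [18] with a Hamiltonian flow between jumps [19]. Existing convergence rates for such processes, for example [20], depend on the smoothness of the potential.

**Theorem 3.** *Suppose the factors are centered and the assumptions of this section hold. The kernel $P$ of Algorithm 2 has stationary distribution $\pi$. For some $K'=O\big(\log(2d)\log^2(N(1+\Psi)/\varepsilon)\big)$ and all bounded $f$,*
$$\operatorname{Var}_\pi f\le K'\langle f,(I-P)f\rangle_\pi+\varepsilon\|f\|_\infty^2 . \tag{4}$$
*Consequently, $\big(\frac{I+P}2\big)^{\lceil3K'\rceil}$ is $\varepsilon$-contracting. From stationarity, one step of this kernel can be simulated with failure probability at most $\varepsilon$. The simulation uses on average $\tilde O(\Psi)$ evaluations of single derivatives $\phi_i'$ and $\tilde O(d+d\Psi)$ arithmetic operations.*

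Arithmetic operations here include elementary functions and scalar random draws.

## 4 Tall Data

### 4.1 Subsampling without a Gaussian Approximation

Now let the factors be arbitrary lower semicontinuous convex functions, possibly unbounded or infinite. Preprocessing supplies a center $\bar x$, coordinates with $I/4\preceq\Sigma\preceq I$, and an initial state. Standard log-concave algorithms find these with polynomially many passes over the data [12], and this cost is paid once.

Normalize $|a_i|=1$ and center the factors at $\bar x$. Define
$$R=8+\log(N/\varepsilon),\qquad M_i=\max_\pm\phi_i(m_i\pm4R),\qquad\Psi=\sum_iM_i,\qquad\Psi_*=\sum_i\min(1,M_i).$$

**Theorem 4.** *In each of cases (a) and (b), there is an $\varepsilon$-contracting kernel whose stationary law is within $\varepsilon$ of $\pi$ in total variation. A stationary step can be simulated with failure probability at most $\varepsilon$, at the following average cost.*

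*(a) For any convex $V$, it reads $O(K_\varepsilon\Psi_*)$ factors.*

*(b) If $V$ is quadratic and $\Psi<\infty$, it uses $\tilde O(\Psi)$ evaluations and $\tilde O(d+d\Psi)$ arithmetic operations.*

*Moreover, $\mathbf E_\pi G\le5d$ always holds, and with $u=80R$,*
$$\Psi\le5\,\mathbf E_\pi G\big(\bar x+u(x-\bar x)\big),\qquad\Psi_*\le5\,\mathbf E_\pi\sum_i\min\big\{1,\phi_i(m_i+u(t_i-m_i))\big\}. \tag{5}$$

Thus the cost depends only on how fast the centered energy grows under a logarithmic dilation. Suppose that for some fixed $p$,
$$G(\bar x+uh)\le Cu^p\big(G(\bar x+h)+d\big)\qquad\text{for all }h\text{ and all }u\ge1 .$$
Then $\Psi=O(R^pd)$. In case (b), an effective sample costs $\tilde O(d)$ data points and $\tilde O(d^2)$ operations. We give three examples of the theorem.

- **$\ell_q$ regression, for fixed $q>1$.** The function $|t|^q$ minus its tangent at $m$ is comparable, at $m+h$, to $h^2(|m|+|h|)^{q-2}$. So the growth condition holds with $p=\max(q,2)$, for every design, response vector and log-concave prior.
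- **Self-concordant factors.** These include $-\log t$, which arises for mixture weights and emission tomography. Here $\min\{1,\phi_i(m_i+h)\}$ is comparable to $\min\{1,\phi_i''(m_i)h^2\}$. So $\Psi_*=O(R^2d)$ for all data, even when the posterior concentrates at the boundary of its domain.
- **Quantile regression.** Suppose every linear predictor has posterior standard deviation $O(\sqrt{d/N})$, with $N\ge d$. Suppose also that for every $w$, only $O(Nw+d)$ residuals at $\bar x$ lie in $[-w,w]$. Then $O(R\sqrt{Nd})$ of the $M_i$ are nonzero, and each is $O(R\sqrt{d/N})$. So $\Psi=O(R^2d)$.

### 4.2 A Matching Lower Bound

Some growth condition is necessary, and the linear dependence on $\Psi$ cannot be improved in general. We prove this in a model that does not restrict the form of the sampler.

An algorithm receives $B$ bits of *advice*, which may be any randomized function of the whole data set. The advice can encode control variates and an initial state. The algorithm then reads data points adaptively, with unlimited memory and computation. It outputs a probability measure $\hat\pi$, such as the empirical measure of a chain. Following (2), we say that it has *effective sample size $k$* if
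$$\mathbf E(\hat\pi f-\pi f)^2\le\operatorname{Var}_\pi(f)/k+N^{-3}\qquad\text{whenever }0\le f\le1. \tag{6}$$

**Theorem 5.** *For every large $N$ there is a family of logistic regression posteriors with $N$ data points, a fixed offset, a uniform prior on a ball, dimension $d=O(\log N)$, and $\Psi=O(N\log^2N)$ in (3), for which the following holds. Suppose that on every member of the family an algorithm has effective sample size $k\in[1,N]$ and reads at most $N/20$ data points on average. Then $k\le C(B+1)$.*

In particular, with $\operatorname{poly}(d,\log N)$ bits of advice, a polylogarithmic number of effective samples already costs $\Omega(N)=\tilde\Omega(\Psi)$ reads. This covers Taylor control variates of every fixed order, stored to polylogarithmic precision. Splitting each factor into equal copies gives the bound $\tilde\Omega(\Psi)$ also when $N$ is much larger than $\Psi$.

## 5 Conclusion

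For convex factors of linear forms, the worst-case cost of an effective sample is linear in the energy up to logarithms, and the Poisson augmentation of [1] attains it. On tall data, subsampling needs moderate growth of the log-likelihood but no Gaussian approximation.

Two questions remain open. Our linear-cost guarantees carry an additive error $\varepsilon$, so they do not give a spectral gap in the strict sense. Our proof also uses the decomposition of a univariate convex function into hinges, so it does not cover general multivariate convex factors.

---

# Supplementary Material

## A Standard Facts and Notation

**F1** [21, 22]. Let $t$ be a log-concave real random variable with variance $\sigma^2$. Its density is at most $1/\sigma$, and
$$\mathbf P(t\ge\mathbf Et)\ge1/e,\qquad\mathbf P(|t-\mathbf Et|>u\sigma)\le e^{1-u}.$$
If $t\ge0$, then $\mathbf Et^k\le k!(\mathbf Et)^k$. For centered factors, Chebyshev's inequality gives $|m_i-\mathbf Et_i|\le2\sigma_i$, so $\pi(|t_i-m_i|>u\sigma_i)\le e^{3-u}$.

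**F2** [16, 23]. A log-concave law $\propto e^{-W}$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $\operatorname{Var}f\le\kappa\,\mathbf E|\nabla f|_\Sigma^2$, where $\kappa=C\log(2d)\ge1$. It also satisfies $\mathbf EW\le\inf W+d$.

**F3** [13]. Suppose $W$ is convex and $\nabla^2W\succeq H(x)\succeq\gamma I$ as distributions on the interior of its domain, for some $\gamma>0$. Then the law $\propto e^{-W}$ satisfies $\operatorname{Var}f\le\mathbf E|\nabla f|^2_{H^{-1}}$ for Lipschitz $f$. The non-smooth case follows by restricting to compact convex subsets of the interior and mollifying. We often combine this with Cauchy–Schwarz:
$$H\succeq\sum_lw_lw_l^\top\quad\Longrightarrow\quad\Big|\sum_lc_lw_l\Big|^2_{H^{-1}}\le\sum_lc_l^2 . \tag{7}$$

**F4** (Cramér–Rao). Suppose an observation $\omega$ has Fisher information at most $H(x)\succ0$ about $x$. For bounded $h$, the function $q(x)=\mathbf E[h(\omega)\mid x]$ satisfies $|\nabla q|^2_{H^{-1}}\le\operatorname{Var}(h\mid x)$.

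**F5** [24]. Suppose a martingale has increments at most $b$ in absolute value and total conditional variance at most $w$. The probability that it ever falls $a$ below its start is at most $\exp(-a^2/(2w+2ab/3))$.

**Hinges.** Suppose $|a_i|=1$ and the factors are centered. Let $J$ be the set of triples $j=(i,\pm,b)$ with $b\ge0$, and put
$$e_j=\pm a_i,\qquad z_j=\pm(t_i-m_i),\qquad h_j=(z_j-b)_+,\qquad\chi_j=\mathbf 1\{z_j>b\}.$$
Let $\nu$ be the measure on $J$ given by $\phi_i''$ on each side of $m_i$, with an atom at $b=0$ equal to the absolute one-sided slope. Then, almost everywhere,
$$G=\int h_j\,d\nu,\qquad\sum_i|\phi_i'(t_i)|\,a_ia_i^\top=\int\chi_je_je_j^\top d\nu . \tag{8}$$

## B Proof of Theorem 2

We first show that exactly recentered hinges are nearly uncorrelated.

**Lemma 1.** *Let $\nu$ be finite, and let $\mu\propto\exp(-W-\frac12\int h_j\,d\nu)$ with $W$ strongly convex. Suppose $|z_j|\le R$ on the support of $\mu$ for all $j$. Put $\psi_j=h_j-\mu(\chi_j)z_j$. Then every bounded $F$ satisfies*
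$$\int\operatorname{Cov}_\mu(F,\psi_j)^2\,d\nu\le2\kappa R\operatorname{Var}_\mu F .$$

*Proof.* Let $S$ be the covariance of $\mu$, and let $\varsigma_j=|e_j|_S\le R$. We claim that for bounded coefficients $c_j$,
$$\operatorname{Var}_\mu\int c_j\chi_j\,d\nu\le2\int c_j^2/\varsigma_j\,d\nu . \tag{9}$$

Replace each hinge by its convolution $\tilde h_j$, in the variable $z_j$, with a narrow smooth probability density. The new potential has Hessian at least $\gamma I+\frac12\int\tilde h_j''e_je_j^\top d\nu$ for some $\gamma>0$. The function $\int c_j\tilde h_j'\,d\nu$ has gradient $\int c_j\tilde h_j''e_j\,d\nu$. By F3 and (7), its variance under the new measure is at most $2\int c_j^2\,\mathbf E\tilde h_j''\,d\nu$.

Since $\tilde h_j''$ integrates to one, F1 bounds $\mathbf E\tilde h_j''$ by the reciprocal of the standard deviation of $z_j$. Letting the smoothing width tend to zero proves (9).

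Next, $\int c_j\psi_j\,d\nu$ has gradient $\int c_j(\chi_j-\mu(\chi_j))e_j\,d\nu$, which has mean zero. Apply F2, and then apply (9) to each coordinate of $S^{1/2}$ times this gradient. This gives
$$\operatorname{Var}_\mu\int c_j\psi_j\,d\nu\le2\kappa\int c_j^2\,\frac{|S^{1/2}e_j|^2}{\varsigma_j}\,d\nu\le2\kappa R\int c_j^2\,d\nu .$$
Take $c_j=\operatorname{Cov}_\mu(F,\psi_j)$ and use Cauchy–Schwarz. ∎

*Proof of Theorem 2.* The statement is invariant under linear changes of variables, so assume $\Sigma=I$ and $|a_i|=1$. Assume also $\|f\|_\infty\le1$. Set
$$\delta=\frac{\varepsilon}{100N},\qquad R=3+\log\frac1\delta,\qquad\Lambda=75\kappa R\log\frac1\delta,\qquad Q(x)=|\nabla f|^2_{(I+\Gamma)^{-1}} .$$
Note that $R>8$. Let $\mathcal A$ be the family of $2N$ halfspaces $\{\pm(t_i-m_i)\le0\}$.

**Step 1: truncation.** Let $\mu$ be $\pi$ conditioned on $\max_i|t_i-m_i|\le R$. By F1, the discarded mass is at most $\varepsilon/100$. Hence $\operatorname{Cov}\mu\preceq2I$, every $A\in\mathcal A$ has $\mu(A)\ge0.29$, and
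$$\operatorname{Var}_\pi f\le\operatorname{Var}_\mu f+0.04\varepsilon,\qquad\mathbf E_\mu Q\le2\,\mathbf E_\pi Q. \tag{10}$$
Hinges with $b\ge R$ vanish on the support of $\mu$. We discard them, which makes $\nu$ finite.

**Step 2: a Gaussian observation.** Draw $x\sim\mu$ and $y=x+\sqrt\Lambda\,g$, with $g$ standard Gaussian. Let $\mu_0$ be the law of $x$ given $y$.

Put $h=\mathbf E[f\mid y]$ and $q=\mathbf E[h\mid x]$. By F2 and F4, $\operatorname{Var}q\le(2\kappa/\Lambda)\operatorname{Var}h$. Since $\operatorname{Var}h=\operatorname{Cov}(f,q)$, we get $\operatorname{Var}h\le(2\kappa/\Lambda)\operatorname{Var}_\mu f$. Therefore
$$\mathbf E\operatorname{Var}_{\mu_0}f\ge\tfrac12\operatorname{Var}_\mu f . \tag{11}$$

We also claim that for each $A\in\mathcal A$, the event $E=\{\mu_0(A)<0.2\}$ has probability at most $\delta$. Suppose not, and now put $q(x)=\mathbf P(E\mid x)$. The Gaussian bound $|\mathbf E[g\mid E,x]|^2\le2\log(1/q)$ gives $|\nabla q|^2\le q^2\log(1/q^2)/\Lambda$. By F2, Jensen's inequality and $\mathbf Eq^2>\delta^2$,
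$$\operatorname{Var}q\le\frac{4\kappa\log(1/\delta)}{\Lambda}\,\mathbf Eq^2\le\frac{\mathbf Eq^2}{101}.$$
So $\operatorname{Var}q\le(\mathbf Eq)^2/100$, and
$$\mathbf P(x\in A\mid E)=\mu(A)+\frac{\operatorname{Cov}(q,\mathbf 1_A)}{\mathbf Eq}\ge0.29-0.05 .$$
This contradicts the definition of $E$.

**Step 3: recentered Poisson observations.** Choose an integer $n$ so large that $\Delta=1/(4n)$ satisfies $\Delta\,\nu(J)\le1/(4\Lambda)$. We make observations $Z_1,\dots,Z_n\in J\cup\{*\}$. Let $\mu_k$ be the law of $x$ given $y,Z_1,\dots,Z_k$. In round $k$, define
$$p_{k,j}=\mu_{k-1}(\chi_j),\qquad\psi_{k,j}=h_j-p_{k,j}z_j,\qquad\rho_{k,j}=\Lambda-\psi_{k,j}.$$
On the support of $\mu$ we have $|\psi_{k,j}|\le R$. So $\rho_{k,j}$ is concave with values in $[\Lambda/2,2\Lambda]$. Given $x$ and the past, draw $Z_k$ according to
$$\mathbf P(Z_k\in dj)=\Delta\,\rho_{k,j}(x)\,\nu(dj),\qquad\mathbf P(Z_k=*)=u_k(x):=1-\Delta\int\rho_{k,j}(x)\,d\nu\ \ge\tfrac12 .$$

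We check that Lemma 1 applies to every $\mu_k$. Observing $j$ adds the convex function $-\log\rho_{k,j}$ to the potential. Observing $*$ adds
$$-\log u_k=(2u_k-\log u_k)-2u_k .$$
Here $u_k$ is $\Delta G$ plus an affine function. The term in parentheses is convex, because $u\mapsto2u-\log u$ is convex and nondecreasing for $u\ge1/2$. So each round uses up at most $2\Delta$ of the coefficient of $G$. Since $2\Delta n=1/2$, the potential of $\mu_k$ has the form
$$W_k+\tfrac12G+\frac{|x-y|^2}{2\Lambda}-\sum_{l\le k,\ Z_l\ne*}\log\rho_{l,Z_l},\qquad W_k\text{ convex}. \tag{12}$$

For bounded $F$, the sequence $\mu_k(F)$ is a martingale. With covariances taken under $\mu_{k-1}$, its increment is
$$-\frac{\operatorname{Cov}(F,\psi_{k,j})}{\mu_{k-1}(\rho_{k,j})}\quad\text{if }Z_k=j,\qquad\frac{\Delta\int\operatorname{Cov}(F,\psi_{k,j})\,d\nu}{\mu_{k-1}(u_k)}\quad\text{if }Z_k=* .$$
By Lemma 1, the conditional variance of this increment is at most
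$$\Big(\frac{2\Delta}\Lambda+2\Delta^2\nu(J)\Big)2\kappa R\operatorname{Var}_{\mu_{k-1}}F\le\frac\eta n\operatorname{Var}_{\mu_{k-1}}F,\qquad\eta=\frac{5\kappa R}{4\Lambda}=\frac1{60\log(1/\delta)} .$$
Taking $F=f$ and using (11) gives
$$\operatorname{Var}_\mu f\le4\,\mathbf E\operatorname{Var}_{\mu_n}f . \tag{13}$$

Now take $F=\mathbf 1_A$ with $A\in\mathcal A$. The increments are at most $R/\Lambda\le\eta$ in absolute value, and the total conditional variance is at most $\eta/4$. By F5, $\mu_k(A)$ falls $0.1$ below $\mu_0(A)$ with probability at most $e^{-1/(60\eta)}=\delta$.

Let $\mathcal G$ be the event that $\mu_k(A)\ge0.1$ for all $k$ and all $A\in\mathcal A$. Together with Step 2, we get $\mathbf P(\mathcal G^c)\le4N\delta=0.04\varepsilon$. Each $\chi_j$ vanishes on a member of $\mathcal A$, so
$$1-p_{k,j}\ge0.1\quad\text{for all }k,j\text{ on }\mathcal G. \tag{14}$$

**Step 4: the curvature of the final posterior.** Put $w=(I+\Gamma)^{-1}\nabla f$ and $\theta_j=\langle e_j,w\rangle$. Both are functions of $x$. By (8),
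$$\nabla f=w+\int\theta_j\chi_je_j\,d\nu,\qquad Q=|w|^2+\int\theta_j^2\chi_j\,d\nu .$$
We estimate the first integral from the observations by
$$D=\sum_{k:\,Z_k\ne*}\frac{4\,\theta_{Z_k}\chi_{Z_k}e_{Z_k}}{\rho_{k,Z_k}} .$$
Given $x$ and the past, round $k$ contributes a term with mean $\frac1n\int\theta_j\chi_je_j\,d\nu$. Its second moment is at most $(32\Delta/\Lambda)\int\theta_j^2\chi_j\,d\nu$. Martingale increments are orthogonal, so
$$\mathbf E\big[|\nabla f-D|^2\mid x\big]\le|w|^2+\frac8\Lambda\int\theta_j^2\chi_j\,d\nu\le Q. \tag{15}$$

Where $\chi_j=1$, we have $\nabla\log\rho_{k,j}=-(1-p_{k,j})e_j/\rho_{k,j}$. Therefore, on $\mathcal G$,
$$D=\sum_{k:\,Z_k\ne*}c_k\nabla\log\rho_{k,Z_k},\qquad c_k=-\frac{4\,\theta_{Z_k}\chi_{Z_k}}{1-p_{k,Z_k}} .$$
By (14) and $\rho_{k,j}\le2\Lambda$,
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\sum_kc_k^2\ \Big|\ x\Big]\le1600\cdot2\Lambda\,n\Delta\,Q=800\Lambda Q. \tag{16}$$

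By (12) and the concavity of each $\rho_{k,j}$, the potential of $\mu_n$ has Hessian at least
$$I/\Lambda+\sum_{k:\,Z_k\ne*}(\nabla\log\rho_{k,Z_k})(\nabla\log\rho_{k,Z_k})^\top .$$
The event $\mathcal G$ is determined by the observations. On it, F3 and (7) give
$$\operatorname{Var}_{\mu_n}f\le\mathbf E_{\mu_n}\Big[\Lambda|\nabla f-D|^2+\sum_kc_k^2\Big].$$
Off $\mathcal G$, the variance is at most one. Averaging and using (15) and (16) gives
$$\mathbf E\operatorname{Var}_{\mu_n}f\le801\Lambda\,\mathbf E_\mu Q+0.04\varepsilon .$$
By (10) and (13), $\operatorname{Var}_\pi f\le6408\Lambda\,\mathbf E_\pi Q+\varepsilon$. Since $\Lambda=O(\log(2d)\log^2(N/\varepsilon))$, this proves the theorem. ∎

## C Block Poisson-Gibbs

### C.1 Proof of Theorem 1

The function $G+\sum_ir_i$ is constant. So the joint density of $(x,s)$ is proportional to $e^{-V(x)}\prod_ir_i(x)^{s_i}/s_i!$. Algorithm 1 alternates between its two conditionals, and is therefore reversible with respect to $\pi$. The number of factors read was bounded in Section 2.

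By (3) and $r_i\ge\lambda M_i/\Psi$, the Fisher information of $s$ is
$$\sum_i\frac{\phi_i'(t_i)^2}{r_i}a_ia_i^\top\preceq\frac\Psi\lambda(\Sigma^{-1}+\Gamma).$$
Let $h=\mathbf E[f\mid s]$. Then $Tf=\mathbf E[h\mid x]$ is Lipschitz and bounded by $\|f\|_\infty$. Theorem 2 and F4 give
$$\operatorname{Var}(Tf)\le K_\varepsilon(\Psi/\lambda)\,\mathbf E\operatorname{Var}(h\mid x)+\varepsilon\|f\|_\infty^2 .$$
Finally, $\mathbf E\operatorname{Var}(h\mid x)\le\operatorname{Var}h\le\operatorname{Var}f$. ∎

### C.2 Proof of Statement 1

**Lemma 2.** *If the factors are centered at a center $\bar x$, then $\mathbf E_\pi G\le5d$. The factors may take infinite values.*

*Proof.* Normalize $U=V+G$ so that $\inf U=0$. By F2, the convex set $\{U\le4d\}$ has mass at least $3/4$.

The point $x'=2\bar x-\mathbf Ex$ satisfies $|x'-\mathbf Ex|_{\Sigma^{-1}}\le1/10$. By F1, every halfspace with $x'$ on its boundary has mass at least $1/e-1/10>1/4$. Hence $U(x')\le4d$. The same halfspace bound shows that $\bar x$ is interior to the support.

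Take $g\in\partial V(\bar x)$. Since $V(\bar x)=U(\bar x)\ge0$, convexity gives
$$\mathbf EG\le\mathbf EU+\langle g,\bar x-\mathbf Ex\rangle=\mathbf EU+\langle g,x'-\bar x\rangle\le d+U(x')\le5d.\qquad∎$$

Put $\alpha=\Psi/\lambda$. We may assume $11d\alpha<1$. Let $P_x$ be the law of $s$ given $x$. By Jensen's inequality,
$$\frac{T(x,x')}{\pi(x')}=\mathbf E_{s\sim P_x}\frac{P_{x'}(s)}{\int P_z(s)\,\pi(dz)}\ge\Big(\int\mathbf E_{s\sim P_x}\frac{P_z(s)}{P_{x'}(s)}\,\pi(dz)\Big)^{-1}.$$
The Poisson generating function gives
$$\mathbf E_{s\sim P_x}\frac{P_z(s)}{P_{x'}(s)}=\exp\sum_i\frac{(r_i(x)-r_i(x'))(r_i(z)-r_i(x'))}{r_i(x')}\le e^{\alpha G(z)+\alpha G(x')}.$$

Let $E\sim\operatorname{Exp}(1)$ be independent of $x$. The pair $(x,G(x)+E)$ has density proportional to $e^{-V(x)-u}\mathbf 1\{u\ge G(x)\}$, which is log-concave. So $G+E$ is log-concave, and F1 with Lemma 2 gives $\mathbf Ee^{\alpha G}\le1/(1-6d\alpha)$. Therefore
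$$T(x,x')\ge(1-6d\alpha)\,e^{-\alpha G(x')}\pi(x').$$
The right side does not depend on $x$ and has mass at least $1-11d\alpha$. Doeblin's coupling proves the statement. ∎

## D Proof of Theorem 3

We compare the generator against test functions that are linear in the velocity, as is usual in hypocoercivity [20]. Theorem 2 takes the place of a smoothness assumption.

**Stationarity.** First omit the redraws. Reverse a path in time and negate its velocities. The rates at its jumps are unchanged. The integrated jump rate decreases by $\int\sum_i\phi_i'v_i\,dt$, which is the change of $G$ along the path. The flow and the reflections preserve both volume and $V+|v|^2/2$. So the two paths have equal weight under $\pi\otimes\mathcal N(0,I)$, and this law is stationary.

Let $\mathcal L_0$ be the $L^2$ generator of this process, and let $\Pi_i$ average over the component $v_i$. Restoring the redraws gives the generator
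$$\mathcal L=\mathcal L_0-\mathcal D,\qquad\mathcal D=\sum_i|\phi_i'|(I-\Pi_i).$$
The operator $\mathcal D$ is bounded, self-adjoint and nonnegative, and it vanishes on functions of $x$. The stationary law is therefore unchanged.

**Step 1: dissipation.** Assume $\|f\|_\infty\le1$. Put
$$\mathcal E=\langle f,(I-P)f\rangle,\qquad F=(I-\mathcal L^*)^{-1}f,\qquad u=F-f=\mathcal L^*F .$$
Then $|F|\le1$. Because $\tau$ is exponential, $\langle f,u\rangle=-\mathcal E$. Since $\mathcal L_0^*$ generates a contraction semigroup,
$$\langle F,u\rangle\le-\langle F,\mathcal DF\rangle=-\langle u,\mathcal Du\rangle .$$
With $D_i(x)=\mathbf E_v(u-\Pi_iu)^2$, this says
$$\|u\|_2^2+\mathbf E_\pi\sum_i|\phi_i'|D_i\le\mathcal E. \tag{17}$$

**Step 2: an equation for $\bar f=\mathbf E_vF$.** Let $X(x)$ be a smooth compactly supported vector field, and write $\operatorname{div}_\pi X=\pi^{-1}\operatorname{div}(\pi X)$. We use the identity $2(\phi_i'v_i)_+v_i=\phi_i'v_i^2+|\phi_i'||v_i|v_i$ to get
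$$\mathcal L\langle v,X\rangle=\operatorname{div}_\pi X+(vv^\top-I):\nabla X-\sum_i|\phi_i'|\,\zeta_i\,\langle a_i,X\rangle,$$
where the colon is the Frobenius inner product and
$$\zeta_i=\operatorname{sign}(\phi_i')(v_i^2-1)+|v_i|v_i+v_i .$$
We have $\Pi_i\zeta_i=0$ and $\mathbf E_v\zeta_i^2\le25$. Define
$$\xi=\mathbf E_v[uv],\qquad\Theta=\mathbf E_v[u(vv^\top-I)],\qquad\theta_i=\mathbf E_v[u\zeta_i],\qquad w=\sum_i|\phi_i'|\theta_ia_i .$$
Testing $\mathcal L^*F=u$ against $\langle v,X\rangle$ gives
$$-\mathbf E_\pi[\bar f\operatorname{div}_\pi X]=\mathbf E_\pi\big[\Theta:\nabla X-\langle\xi+w,X\rangle\big]. \tag{18}$$
By mollification, (18) also holds for compactly supported Lipschitz $X$. Bessel's inequality in $v$ gives
$$|\xi|^2\le\mathbf E_vu^2,\qquad\|\Theta\|_F^2\le2\,\mathbf E_vu^2,\qquad\theta_i^2\le25D_i,\qquad|\Theta a_i|^2\le2D_i. \tag{19}$$
For the last bound, use an orthonormal basis containing $a_i$. In this basis the entries of $(vv^\top-I)a_i$ are orthogonal, have variance at most two, and are annihilated by $\Pi_i$.

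**Step 3: a decomposition into curved measures.** Put $\varepsilon'=\varepsilon/(30(1+\Psi))$ and $\Lambda=2K_{\varepsilon'}$. Given $x\sim\pi$, observe $\omega=(y,\Xi)$. Here $y\sim\mathcal N(x,\Lambda I)$, and $\Xi$ is an independent Poisson process on $J$ with intensity $\Lambda e^{-h_j(x)/\Lambda}\nu(dj)$. The measure $\nu$ is finite because the factors are Lipschitz.

Let $\ell_\omega(x)$ be the likelihood and $S=\nabla\log\ell_\omega$ the score. The Fisher information is
$$H(x)=\mathbf E[SS^\top\mid x]=\frac1\Lambda\Big(I+\int e^{-h_j/\Lambda}\chi_je_je_j^\top d\nu\Big)\preceq\frac{\Sigma^{-1}+\Gamma}\Lambda .$$
The posterior $\pi_\omega$ has potential
$$V+\frac{|x-y|^2}{2\Lambda}+\frac1\Lambda\sum_{j\in\Xi}h_j+\int\big(h_j+\Lambda e^{-h_j/\Lambda}\big)\,d\nu .$$
Differentiating twice shows that its Hessian is at least the same matrix $H$.

Let $h=\mathbf E[\bar f\mid\omega]$ and $q=\mathbf E[h\mid x]$. By Theorem 2 and F4, $\operatorname{Var}q\le\frac12\operatorname{Var}\bar f+\varepsilon'$. Also $\operatorname{Var}h=\operatorname{Cov}(\bar f,q)\le\frac12(\operatorname{Var}\bar f+\operatorname{Var}q)$. Hence
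$$\operatorname{Var}_\pi\bar f\le4\,\mathbf E\operatorname{Var}_{\pi_\omega}\bar f+2\varepsilon'. \tag{20}$$

**Step 4: the variance under each posterior.** Fix $\omega$. For $g\in C_c^\infty$, write $L_\omega g=\operatorname{div}_{\pi_\omega}\nabla g$. Taking $X=\ell_\omega\nabla g$ in (18) gives
$$-\mathbf E_{\pi_\omega}[\bar fL_\omega g]=\mathbf E_{\pi_\omega}\big[\Theta:\nabla^2g+\langle\Theta S-\xi-w,\nabla g\rangle\big].$$
The integrated Bochner formula, applied to mollified potentials, gives
$$\mathbf E_{\pi_\omega}(L_\omega g)^2\ge\mathbf E_{\pi_\omega}\big[\|\nabla^2g\|_F^2+|\nabla g|_H^2\big].$$
The density of $\pi_\omega$ is positive and locally Lipschitz on $\mathbb R^d$. So $L_\omega$ is essentially self-adjoint on $C_c^\infty$ [25], and the functions $L_\omega g$ are dense among mean-zero functions in $L^2(\pi_\omega)$. Cauchy–Schwarz now gives
$$\operatorname{Var}_{\pi_\omega}\bar f\le\mathbf E_{\pi_\omega}\big[\|\Theta\|_F^2+|\Theta S-\xi-w|^2_{H^{-1}}\big]. \tag{21}$$

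We average (21) over $\omega$. Since $H^{-1}\preceq\Lambda I$, we have $|\xi|^2_{H^{-1}}\le\Lambda|\xi|^2$ and
$$\mathbf E\big[|\Theta S|^2_{H^{-1}}\mid x\big]\le\Lambda\operatorname{tr}(\Theta H\Theta)\le\|\Theta\|_F^2+\sum_i|\phi_i'||\Theta a_i|^2 .$$
Where $\max_i|t_i-m_i|\le\Lambda$, (7) and (8) give $|w|^2_{H^{-1}}\le e\Lambda\sum_i|\phi_i'|\theta_i^2$. The complementary event has probability at most $Ne^{3-\Lambda}$, and $|w|\le10\Psi$ everywhere. So that event contributes at most $100\Lambda\Psi^2Ne^{3-\Lambda}\le\varepsilon'$ to $\mathbf E|w|^2_{H^{-1}}$.

By (17) and (19), $\mathbf E\operatorname{Var}_{\pi_\omega}\bar f\le C\Lambda\mathcal E+3\varepsilon'$. Combining this with (20) and $\operatorname{Var}f\le2\operatorname{Var}\bar f+2\|u\|_2^2$ proves (4).

**Contraction and cost.** By (4),
$$\operatorname{Var}\Big(\frac{f+Pf}2\Big)\le\operatorname{Var}f-\frac{\mathcal E}2\le\Big(1-\frac1{2K'}\Big)\operatorname{Var}f+\frac{\varepsilon}{2K'} .$$
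Iterating $\lceil3K'\rceil$ times gives an $\varepsilon$-contracting kernel, since $e^{-3/2}<1/4$.

To simulate it, fix a threshold $b$, propose index $i$ at rate $(1+b)M_i$, and thin. This can be coupled with the exact process until that process makes a reversal with $|v_i|>b$. In stationarity, the expected number of such reversals per iteration is at most $\Psi e^{-b^2/2}$. So $b=C\sqrt{\log(K'(1+\Psi)/\varepsilon)}$ suffices.

Each proposal needs one derivative evaluation and $O(d)$ operations. This includes advancing the flow, once the coordinates have been rotated in preprocessing to diagonalize $\nabla^2V$. ∎

## E Proof of Theorem 4

The next lemma shows that the region where the bounds $M_i$ hold never has to be checked.

**Lemma 3.** *Let $\mu$ be a measure with a log-concave density, not necessarily finite, and let $\|\cdot\|$ be a seminorm. Suppose $\mu(\|x\|\le1)=1$ and $\mu(1<\|x\|\le3)\le q\le1/4$. Then $\mu(\|x\|>3)\le q$.*

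*Proof.* Let $A=\{\|x\|\le1\}$ and $B_k=\{k<\|x\|\le k+1\}$ for integers $k\ge3$. Then
$$\big(1-\tfrac2k\big)A+\tfrac2kB_k\subseteq\{1<\|x\|\le3\}.$$
The Prékopa–Leindler inequality gives $\mu(B_k)\le q^{k/2}$. These bounds sum to $q^{3/2}/(1-\sqrt q)\le q$. ∎

Translate so that $\bar x=0$. Put $\|x\|=\max_i|t_i|/R$ and $\mathcal K=\{\|x\|\le3\}$. By F1, $\delta:=\pi(\|x\|>1)\le\varepsilon/1000$. On $\mathcal K$, convexity gives $\phi_i\le M_i$ and $|\phi_i'|\le M_i/R\le M_i/8$.

Consider any log-concave law within $3\delta$ of $\pi$ in total variation. The factors remain centered under it. Its standard deviation in each direction is at most eight times the corresponding standard deviation $\sigma$ of $\pi$. Indeed, it gives mass at least $1/2$ to an interval of length $4\sigma$, and F1 bounds its density.

**Case (a).** Let $\pi'$ be $\pi$ conditioned on $\mathcal K$. Move the factors with $M_i>1$ into $V$. There are at most $\Psi_*$ of them, and we read them in every iteration. The remaining factors satisfy (3) for $\pi'$. Theorem 1 gives an $\varepsilon$-contracting kernel with $O(K_\varepsilon\Psi_*)$ reads, apart from the constraint $x'\in\mathcal K$.

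The simulation omits that constraint. It draws from the log-concave density proportional to $e^{-V}\prod_{i:s_i>0}(r_i)_+^{s_i}$, and fails if this density is not integrable. Let $\beta(s)=\pi'(\|x\|>1\mid s)$, so that $\mathbf E\beta\le\delta$. If $\beta\le1/5$, Lemma 3 shows that omitting the constraint changes the conditional law by at most $\beta/(1-\beta)$ in total variation. In all cases the change is at most $5\beta$. So the failure probability is at most $5\delta$.

**Case (b).** Replace each factor by its linear extension outside $[-3R,3R]$. The new density is log-concave and is proportional to $\pi$ on $\mathcal K$. By Lemma 3, it is integrable, and its normalization is within $3\delta$ of $\pi$. After dividing the coordinates by eight, its covariance is at most $I$ and its slopes are at most $M_i$. Theorem 3 applies.

**The bounds (5).** Lemma 2 gives $\mathbf EG\le5d$. By F1, each of the events $\{\pm t_i\ge\sigma_i/10\}$ has probability at least $1/e-3/20>1/5$. Since $\sigma_i\ge1/2$, on one of them $\phi_i(80Rt_i)\ge M_i$. Take expectations, with or without truncation at one, and sum over $i$. ∎

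## F Proof of Theorem 5

**The family.** Let $d=\lceil8\log(100N)\rceil$, and let $\pi_0$ be uniform on the unit ball. Let $\Phi(u)$ be the probability that a fixed coordinate of a uniform unit vector exceeds $u$. Define $b$ by $\Phi(b)=1/(100N)$. Since $\Phi(u)\le e^{-du^2/2}$, we have $0<b\le1/2$.

The coordinate has density proportional to $(1-u^2)^{(d-3)/2}$. Mapping $[b,1]$ affinely onto $[b+h,1]$ shows that
$$\Phi(b+h)\ge(1-2h)^{d/2}\,\Phi(b)\qquad(0\le h<1/2). \tag{22}$$

The data are unit vectors $a_1,\dots,a_N$, and every factor is the logistic loss
$$\phi(t)=\log\big(1+e^{6d\log N\,(t-b-1/d)}\big).$$
After centering, (3) holds with $M_i=12d\log N$. So $\Psi=O(N\log^2N)$.

Define the caps $A_a=\{x:\langle a,x\rangle>b+2/d\}$ and the shell $S=\{|x|\ge1-6/d\}$, both within the unit ball. Then $\pi_0(S^c)\le e^{-6}$ and $\pi_0(A_a)\le\Phi(b)$. For $x\in S$ we have $(b+2/d)/|x|\le b+9/d$. So (22) gives a constant $c_1>0$ such that, for a uniform unit vector $a$,
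$$\mathbf P_a(x\in A_a)\ge c_1/N\qquad(x\in S). \tag{23}$$

**What a good sampler must output.** Draw the $a_i$ independently and uniformly. With probability at least $0.98$, we have $\pi_0(\max_it_i\le b)\ge1/2$. Fix such data.

We have $\phi\le N^{-6}$ below $b$ and $\phi\ge6\log N$ above $b+2/d$. It follows that $\pi\le3\pi_0$ and $\pi(A_{a_i})\le3N^{-6}$. Each of the following events then has probability at least $0.9$, by Markov's inequality.

1. The algorithm reads at most $N/2$ data points.
2. $\hat\pi(S)\ge1/2$. Apply (6) to $\mathbf 1_S$, using $\pi(S^c)\le0.01$.
3. $\mathbf E_a\hat\pi(A_a)^2\le60/(Nk)$, where $a$ is a fresh uniform unit vector. Indeed $\pi(A_a)\le1/N$, so (6) gives $\mathbf E\hat\pi(A_a)^2\le6/(Nk)$ for every $a$.
4. $\sum_i\hat\pi(A_{a_i})\le\sqrt{30/N}$. Apply (6) to $f=N^{-1}\sum_i\mathbf 1_{A_{a_i}}$ to get $\mathbf E(\hat\pi f)^2\le3N^{-3}$.

Hence all four events hold with probability greater than $1/2$, over the data, the advice and the algorithm.

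**Why short advice cannot achieve this.** Fix an advice string in advance, and run the algorithm with it on random data. Condition on the algorithm's randomness and on the data it has read. This determines $\hat\pi$ and events 1–3. The unread vectors remain independent and uniform.

Suppose events 1–3 hold. There are $n\ge N/2$ unread vectors, and the corresponding variables $Y_i=\hat\pi(A_{a_i})$ are independent and nonnegative. By (23), their mean $m$ is at least $c_1/(2N)$. Their second moment $m_2$ is at most $60/(Nk)$. The bound $\mathbf Ee^{-tY_i}\le e^{-tm+t^2m_2/2}$ for $t\ge0$ gives
$$\mathbf P\Big(\sum_iY_i\le\frac{nm}2\Big)\le\exp\Big(-\frac{nm^2}{8m_2}\Big)\le e^{-ck}.$$
For large $N$ we have $nm/2\ge c_1/8\ge\sqrt{30/N}$. So, for a fixed advice string, all four events hold with probability at most $e^{-ck}$.

A union bound over advice strings gives $2^Be^{-ck}\ge1/2$. Therefore $k\le C(B+1)$. ∎
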